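\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fo}{f_{\mathsf{opt}}}
\newcommand{\fl}{f_{\mathsf{LP}}}
\newcommand{\fs}{f^{\star}}
\newcommand{\fn}{f^{\sharp}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\ha}{\hat a}
\newcommand{\hc}{\hat c}

\begin{document}
\title{Cache-Aided Broadcasting to Partially Ordered Users\\ with State Information at Receivers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider coded caching over a $K$-user time-varying deterministic erasure broadcast channel whose state is known only at the receivers. Caches are uncoded and requests are distinct. Reisizadeh, Maddah-Ali, and Mohajer found the maximum source rate for two users and for degraded channels. For the general case they gave an upper bound and a linear programming (LP) scheme that do not meet. Under the central placement, and for every cache size, we determine the maximum source rate in two wider classes. In the first, the users have at most three channel laws, two of which are stochastically ordered. In the second, each law is incomparable with at most one other law. For all channels and all uncoded placements, we give an upper bound that is a single linear program and is never weaker than the earlier one. On one family of channels it is asymptotically tight and smaller by a factor $\Omega(\log K/\log\log K)$. On another family, a new scheme beats the LP scheme by a factor $\Omega(K^{1/4})$. Both families use exponentially many signal levels. The exact rate for three pairwise incomparable users remains open in general.
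\end{abstract}

\begin{IEEEkeywords}
Coded caching, broadcast channel, layered erasure channel, stochastic order, joint source-channel coding.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{oded} caching lets one transmission serve several users who want different files \cite{MAN}. Each user stores part of the library in advance. Once the requests are known, the server forms coded messages, each addressed to a group of users. Over a wireless link, these messages must reach groups whose members have different channels, and under fast fading the server knows only the channel statistics.

Reisizadeh, Maddah-Ali, and Mohajer \cite{RMM} posed this problem for the deterministic time-varying broadcast channel ($K$-DTVBC), in which each user receives a random number of the most significant input bits. They solved the two-user case, and the degraded case with the central placement and an integer caching parameter. For other channels they proved an upper bound $\fs$ and an achievable rate $\fl$. They showed that the two differ on a three-user example, and left open which of them is loose. We show that both are, and we find the exact rate for new classes of non-degraded channels.

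\noindent\textbf{Related Works.}
The channel model comes from \cite{ADT}. Its capacity region without caches was found in \cite{TY,YT} by enhancing the channel to a degraded one. The bound of \cite{RMM} joins that technique with the ordering argument used for uncoded caches in \cite{WTP,YMA}. Caching over degraded channels is also studied in \cite{SWY,JLEC}, and \cite{JLEC} treats non-integer caching parameters for the Gaussian channel.

The delivery phase is closely related to broadcasting with multicast messages. For two nested messages, Nair and El Gamal \cite{NEG} solved the three-receiver channel with one degraded pair, and Salman and Varanasi \cite{SV} treated partially ordered $K$-receiver channels. Caching can require a message for every group of users. Our scheme for three laws is an instance of rate splitting with superposition \cite{NEG,RV}; the new part is the matching converse. In noiseless networks, cut-set bounds for multicast messages are known to be loose \cite{GT,SLC}, and improved bounds and schemes for cache-aided combination networks appear in \cite{WTJP}.

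Three further ideas are borrowed. Differentiating an entropy with respect to erasure probabilities is the idea behind the area theorem \cite{AKB}. Nair and Yazdanpanah \cite{NY} showed that multi-letter coding can beat superposition coding on a three-receiver product erasure channel, and Section~\ref{sec:example} exploits a similar effect. The scheme of Section~\ref{sec:gapb} uses overheard symbols as side information, as in \cite{MAT}, with an XOR pattern due to Shangguan, Zhang, and Ge \cite{SZG}.

\noindent\textbf{Contributions.}
All results assume uncoded caches and distinct requests. Theorems~\ref{thm:three} and~\ref{thm:tier} give the exact rate of the central placement, for every $K$ and every cache size, in the two classes named in the abstract. The first class contains every three-user channel in which some two users are ordered. The second contains both cases solved in \cite{RMM}. Theorem~\ref{thm:ub} strengthens the general upper bound of \cite{RMM}. That bound treats each ordering of the users separately, whereas ours makes all orderings share one set of variables. Theorem~\ref{thm:gap} shows that $\fs$ and $\fl$ can each be off by an unbounded factor. Finally, we narrow the interval for the example of \cite{RMM} from $[1.5,1.61]$ to $[1.508,1.535]$.

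\noindent\textbf{Outline of the Paper.}
Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:results} states the results. Sections~\ref{sec:three}--\ref{sec:example} contain the proofs, and Section~\ref{sec:conc} concludes. The lemmas are proved in the appendix.

\noindent\textbf{Notation.}
Let $[K]=\{1,\dots,K\}$ and $x^+=\max(x,0)$. Maximum and minimum are written $\vee$ and $\wedge$. These operations, and inequalities between vectors, act coordinatewise. The inner product is $\ip xy$, and $\ones$ is the all-ones vector. In subscripts and conditions, juxtaposed sets denote their union.

\section{Problem Formulation}\label{sec:problem}
We use the model of \cite{RMM}.

\subsection{Channel Model}
At time $i\in[n]$ the transmitter sends $X_i\in\mathbb F_2^B$. User $k$ observes a state $L_k[i]\in\{0,\dots,B\}$ and the bits $X_i(1:L_k[i])$. The states are i.i.d.\ over time and unknown to the transmitter. The \emph{law} of user $k$ is the vector $F_k$ with entries $F_k(\ell)=\mathbb P[L_k\ge\ell]$, $\ell\in[B]$. We assume $F_k\neq0$. More generally, a law is any $x$ with $1\ge x(1)\ge\dots\ge x(B)\ge0$. Two laws are \emph{comparable} if one is at least the other in every coordinate. For $Q\subseteq[K]$ let $F_Q=\bigvee_{k\in Q}F_k$, with $F_\emptyset=0$.

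A \emph{slot} is a pair consisting of a time and a level. If a message is given a fraction $y(\ell)$ of the slots of each level $\ell$, then user $k$ receives $n\ip{F_k}{y}+o(n)$ of them with high probability. A random code therefore delivers the message at any rate below $\ip{F_k}{y}$.

\subsection{Joint Source-Channel Coding Framework}
There are $N\ge K$ independent files $W_1,\dots,W_N$, each of $nf$ uniform bits. The cache $Z_k$ of user $k$ holds a fraction $\mu<1$ of the bits of each file, in the same positions for all files. Let $\mu_Q$ be the fraction held by at least one user in $Q$. The users request distinct files $d_1,\dots,d_K$. For a given placement, $\fo$ is the supremum of the source rates $f$ at which all users can decode with vanishing error probability.

Let $t=\lfloor K\mu\rfloor$ and $\lambda=K\mu-t$. In the \emph{central placement}, the subfile $W_{d,T}$ stored by exactly the users in $T$ is a fraction $p_{|T|}$ of the file. Here $p_t=(1-\lambda)/\binom Kt$, $p_{t+1}=\lambda/\binom K{t+1}$, and all other $p_j$ are zero. For nonempty $S\subseteq[K]$, the coded message $W_S=\bigoplus_{k\in S}W_{d_k,S\setminus\{k\}}$ has rate $r_S=fp_{|S|-1}$. User $k$ recovers its file from its cache and the messages $W_S$ with $S\ni k$ \cite{MAN}. For disjoint sets $A$ and $P$, put
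\[
R(A|P)=\sum_{S:\ S\cap A\ne\emptyset,\ S\cap P=\emptyset}r_S .
\]
Then, for pairwise disjoint $A,A',P$ and $k\notin P$,
\begin{equation}\label{eq:chain}
R(\{k\}|P)=f(1-\mu_{P\cup\{k\}}),\qquad R(AA'|P)=R(A|P)+R(A'|PA).
\end{equation}

\subsection{The Known Bounds}
Theorem~3 of \cite{RMM} states that, for every placement,
\begin{equation}\label{eq:old}
\fo\le\fs:=\min_{\omega\ge0}\frac{\sum_{\ell}\max_k\omega_kF_k(\ell)}{\sum_k\omega_{\pi(k)}(1-\mu_{\pi([k])})},
\end{equation}
where $\pi$ sorts the weights $\omega$ in nonincreasing order. For the central placement, the LP scheme of \cite{RMM} gives each coded message its own slots. It achieves
\begin{equation}\label{eq:LP}
\fl:=\max\Big\{f:\ \exists\,y_S\ge0,\ \sum_Sy_S\le\ones,\ r_S\le\ip{F_k}{y_S}\text{ for all }k\in S\Big\}.
\end{equation}
It is stated there for integer $K\mu$, and applies without change to all $\mu$.

We will bound $\fs$ from below as follows. Suppose that, for every permutation $\pi$, the slots can be divided among the users so that user $\pi(k)$ gets rate at least $f(1-\mu_{\pi([k])})$. Taking the $\omega$-weighted sum of these conditions shows that $f\le\fs$.

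\section{Main Results}\label{sec:results}
We begin with the exact results and then turn to arbitrary channels.

\begin{theorem}[Three Laws with a Comparable Pair]\label{thm:three}
Suppose that $[K]$ is partitioned into possibly empty sets $\cA,\cB,\cC$, whose users have laws $a,b,c$ respectively. Assume $a\le c$; the law $b$ is arbitrary. Under the central placement, for every $\mu$, $\fo$ is the largest $f$ for which there are numbers $\tau_a,\tau_b,\tau_c,\tau_{cb}\ge0$ and vectors $y_{ab},y_a,y_{cb},y_c,y_b\ge0$ with sum at most $\ones$ such that
\begin{subequations}\label{eq:three}
\begin{align}
R(\cA|\emptyset)+\tau_{cb}&\le\ip a{y_{ab}+y_a},\label{eq:3a}\\
R(\cA|\cB)-\tau_a&\le\ip a{y_a},\label{eq:3b}\\
R(\cC|\cA)+\tau_b-\tau_{cb}&\le\ip c{y_{cb}+y_c},\label{eq:3c}\\
R(\cC|\cA\cB)-\tau_c&\le\ip c{y_c},\label{eq:3d}\\
R(\cB|\emptyset)+\tau_a+\tau_c&\le\ip b{y_{ab}+y_{cb}+y_b},\label{eq:3e}\\
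R(\cB|\cA)+\tau_c-\tau_{cb}&\le\ip b{y_{cb}+y_b},\label{eq:3f}\\
R(\cB|\cA\cC)-\tau_b&\le\ip b{y_b}.\label{eq:3g}
\end{align}
\end{subequations}
\end{theorem}

In particular, the three-user problem with the central placement is solved unless the users are pairwise incomparable.

The next class allows any number of laws. A partition $T_1,\dots,T_J$ of $[K]$ is a \emph{tiering} if $F_j\le F_k$ whenever $j$ lies in an earlier tier than $k$.

\begin{theorem}[Tiered BC]\label{thm:tier}
Suppose there is a tiering in which each of $T_1,\dots,T_{J-1}$ has at most two distinct laws, and $T_J$ has either at most two distinct laws or at most $t+1$ users. Under the central placement, for every $\mu$, we have $\fo=\fl$.
\end{theorem}

The hypothesis holds whenever each law is incomparable with at most one other law. Indeed, a law comparable with both members of an incomparable pair lies above both or below both. So the incomparable pairs and the remaining laws can be arranged in tiers.

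\begin{corollary}\label{cor}
If $\mu\le1/K$ or $\mu\ge1-1/K$, then the rates in Theorems~\ref{thm:three} and~\ref{thm:tier} are optimal among all uncoded placements of Section~\ref{sec:problem}.
\end{corollary}

For $K=2$ the corollary covers every $\mu$. Thus Theorem~\ref{thm:tier} and Corollary~\ref{cor} extend Theorems~1 and~2 of \cite{RMM}. The next result extends its Theorem~3.

\begin{theorem}[Arbitrary $K$-User BC]\label{thm:ub}
For any $K$-DTVBC and any uncoded placement, let $\fn$ be the largest $f$ for which there are vectors $u_Q\in[0,1]^B$, $Q\subseteq[K]$, such that for all $Q$ and all $k\in Q$,
\begin{equation}\label{eq:ub}
u_{Q\setminus\{k\}}\le u_Q,\qquad f(1-\mu_Q)\le\ip{F_Q}{u_Q-u_{Q\setminus\{k\}}}.
\end{equation}
Then $\fo\le\fn\le\fs$.
\end{theorem}

One may read $u_Q(\ell)$ as the share of level $\ell$ used up by the users in $Q$. The bound is one linear program with $B2^K+1$ variables, in place of the $K!$ programs used in \cite{RMM}. It is tight in the setting of Theorem~\ref{thm:tier}.

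\begin{example}[Both Earlier Bounds Are Loose for $B=2$]
Let $K=3$ and $\mu=1/3$, so that each of the three coded messages has rate $r=f/3$.

(i) Take $F_1=(\frac12,\frac14)$, $F_2=(1,\frac14)$, and $F_3=(\frac12,\frac12)$. With $u=u_{\{1\}}$, \eqref{eq:ub} gives $2r\le\ip{F_1}u$ and $r\le\ip{F_k}{\ones-u}$ for $k=2,3$. Since $F_2+F_3=3F_1$, we get $8r\le9/4$. Equality is attained in \eqref{eq:LP} by $y_{\{2,3\}}=(\frac3{16},\frac38)$, with the remaining slots split equally. So $\fo=27/32$.

However, $\fs=9/10$. The weights $\omega=(2,1,0)$ give $\fs\le9/10$. Conversely, every ordered pair of users can be given the rates $(\frac35,\frac3{10})$. If user 2 is in the pair, serve it on level 1. Otherwise serve user 3, starting with level 2. In both cases the remaining slots suffice for the other user.

(ii) Take $a=F_1=(1,0)$, $b=F_2=(\frac12,\frac12)$, and $c=F_3=(1,\frac14)$. Then \eqref{eq:three} holds for $r=2/5$ with $y_a=(\frac25,0)$, $y_{ab}=(\frac35,0)$, $y_{cb}=(0,1)$, $\tau_{cb}=\frac15$, and all other variables zero. The weights $\omega=(1,2,0)$ in \eqref{eq:old} match this, so $\fo=6/5$.

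However, $\fl\le15/13$. Add the constraints of \eqref{eq:LP} for $(k,S)=(1,\{1,3\})$, $(3,\{2,3\})$, $(1,\{1,2\})$, and $(2,\{1,2\})$ with weights $1,1,\frac34,\frac12$. The result is $13r/4\le5/4$.\hfill$\diamond$
\end{example}

Both losses can be arbitrarily large.

\begin{theorem}[Unbounded Gaps]\label{thm:gap}
The following hold for the central placement, with suitable cache sizes for which $K\mu$ is an integer.
\begin{enumerate}
\item[(a)] There is a sequence of channels with $K\to\infty$ on which $\fo=(1-o(1))\fn$ and $\fs/\fn=\Omega(\log K/\log\log K)$.
\item[(b)] For each fixed $\epsilon\in(0,1]$, there is a sequence of channels with $K\to\infty$ on which $\fo\ge\fs/(1+\epsilon)$ and $\fo/\fl=\Omega(K^{1/4})$.
\end{enumerate}
\end{theorem}

These channels have very many levels. The next result shows that $B$ must be large for such gaps to occur. It also determines $\fo$ within a factor that does not depend on $K$.

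\begin{proposition}\label{prop:log}
For every $K$-DTVBC, under the central placement with $K\mu$ an integer, $\fs\le2(1+\log_2B)\fl$.
\end{proposition}

Finally, we return to Example~2 of \cite{RMM}, where $\fl=1.5$ and $\fs\approx1.61$. Its users are pairwise incomparable.

\begin{proposition}\label{prop:ex}
Let $K=3$, $\mu=1/3$, $F_1=(0.9,0.3,0.3)$, $F_2=(0.7,0.4,0.4)$, and $F_3=(0.5,0.5,0.5)$. Under the central placement,
\[
1.508<\frac{270}{179}\le\fo\le\frac{135}{88}<1.535 .
\]
\end{proposition}

\section{Proof of Theorem~\ref{thm:three}}\label{sec:three}
\subsection{Preliminary Results}
Fix a sequence of codes of source rate $f$ with vanishing error probability. We feed the codeword to a virtual receiver with an arbitrary law $x$. Let $\Lambda_1,\dots,\Lambda_n$ be i.i.d.\ states with law $x$, independent of the files and the codeword. Define
\[
Y_x=\big(\Lambda_i,X_i(1:\Lambda_i)\big)_{i\in[n]},\qquad U_Q=(W_{d_k},Z_k)_{k\in Q},\qquad
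G_Q(x)=\frac1nH(Y_x\mid\Lambda^n,U_Q).
\]
Write $\partial_\ell$ for the derivative with respect to $x(\ell)$.

\begin{lemma}\label{lem:G}
$G_Q$ is a polynomial with $G_Q(0)=0$. For laws $x\le x'$ and sets $Q\subseteq Q'$,
\[
1\ge\partial_\ell G_Q(x)\ge\partial_\ell G_{Q'}(x')\ge0 .
\]
In particular, $G_Q$ is nonnegative, nondecreasing, and concave along nonnegative directions.
\end{lemma}

For disjoint $A$ and $P$, let $J_{A|P}=G_P-G_{PA}$.

\begin{lemma}\label{lem:dec}
Consider any uncoded placement. Let $P'\subseteq P$ and $k\notin P$. Let $x,z,z'$ be laws with $x\ge F_k$ and $z'\le z\wedge x$. Then
\[
f(1-\mu_{P\cup\{k\}})\le J_{\{k\}|P}(z)+J_{\{k\}|P'}(x)-J_{\{k\}|P'}(z')+o(1).
\]
In particular, taking $z=z'=x$, we have $f(1-\mu_{P\cup\{k\}})\le J_{\{k\}|P}(x)+o(1)$.
\end{lemma}

Now take the central placement, and let $A$ be disjoint from $P$ with $x\ge F_A$. Apply the lemma to the users of $A$ one at a time, adding each to both $P$ and $P'$. By \eqref{eq:chain}, the sums telescope to
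\begin{align}
R(A|P)&\le J_{A|P}(z)+J_{A|P'}(x)-J_{A|P'}(z')+o(1),\label{eq:split}\\
R(A|P)&\le J_{A|P}(x)+o(1).\label{eq:basic}
\end{align}

\subsection{Converse}
Attach multipliers $\alpha_0,\alpha_1,\gamma_0,\gamma_1,\beta_0,\beta_1,\beta_2\ge0$ to \eqref{eq:3a}--\eqref{eq:3g}, in this order. The variables $\tau_a,\tau_c,\tau_b,\tau_{cb}$ have nonnegative coefficients in the weighted sum exactly when
\begin{equation}\label{eq:cond}
\alpha_1\le\beta_0,\qquad\gamma_1\le\beta_0+\beta_1,\qquad\beta_2\le\gamma_0,\qquad\gamma_0+\beta_1\le\alpha_0 .
\end{equation}
Define
\begin{align*}
\Sigma={}&\alpha_0R(\cA|\emptyset)+\alpha_1R(\cA|\cB)+\gamma_0R(\cC|\cA)+\gamma_1R(\cC|\cA\cB)\\
&+\beta_0R(\cB|\emptyset)+\beta_1R(\cB|\cA)+\beta_2R(\cB|\cA\cC),\\
\theta(a,b,c)={}&\max\{\alpha_0a+\beta_0b,\ (\alpha_0+\alpha_1)a,\ \gamma_0c+(\beta_0+\beta_1)b,\ (\gamma_0+\gamma_1)c,\ (\beta_0+\beta_1+\beta_2)b\},
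\end{align*}
where the arguments of $\theta$ are scalars. By Farkas' lemma, \eqref{eq:three} is feasible if
\begin{equation}\label{eq:goal}
\Sigma\le\sum_\ell\theta(a(\ell),b(\ell),c(\ell))
\end{equation}
for all multipliers satisfying \eqref{eq:cond}. We prove \eqref{eq:goal}. We may assume $b>0$, since we can replace $b$ by $b\vee\delta\ones$ and let $\delta\to0$ at the end.

Set $s=\beta_0/\alpha_1$ if $\alpha_1>0$, and $s=1$ otherwise. Then $s\ge1$ and $\alpha_1s\le\beta_0$. Bound $R(\cA|\cB)$ by \eqref{eq:split} with $P'=\emptyset$, $x=a$, $z=c\wedge sb$, and $z'=a\wedge sb$. Bound the other six rates by \eqref{eq:basic}, and drop the nonpositive terms in $G_{\cA\cB\cC}$. Grouping by the conditioning set gives
\begin{align}
\Sigma\le{}&\alpha_0G_\emptyset(a)+\alpha_1[G_\emptyset(a)-G_\emptyset(z')]+\beta_0G_\emptyset(b)\nonumber\\
&+\gamma_0G_\cA(c)+\beta_1G_\cA(b)-\alpha_0G_\cA(a)-\alpha_1[G_\cA(a)-G_\cA(z')]\nonumber\\
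&+\beta_2G_{\cA\cC}(b)-\gamma_0G_{\cA\cC}(c)\nonumber\\
&+\alpha_1[G_\cB(z)-G_{\cA\cB}(z)]-\beta_0G_\cB(b)-\beta_1G_{\cA\cB}(b)+\gamma_1G_{\cA\cB}(c)+o(1).\label{eq:group}
\end{align}

We write each term as an integral along a path $\sigma\mapsto x\wedge\sigma b$. For any law $x$, this path consists of laws, and
\begin{equation}\label{eq:path}
G_Q(x\wedge\sigma'b)=\sum_\ell b(\ell)\int_0^{\sigma'\wedge(x(\ell)/b(\ell))}\partial_\ell G_Q(x\wedge\sigma b)\,d\sigma .
\end{equation}
For a level $\ell$, put $\ha=a(\ell)/b(\ell)$ and $\hc=c(\ell)/b(\ell)$, and define for $\sigma\ge0$
\begin{align*}
e_1(\sigma)&=\partial_\ell G_\cA(a\wedge\sigma b),&e_2(\sigma)&=\partial_\ell G_{\cA\cC}(c\wedge\sigma b),\\
e_3(\sigma)&=\partial_\ell G_\cB(c\wedge\sigma b)\,1_{\{\sigma<\hc\}},&e_4(\sigma)&=\partial_\ell G_{\cA\cB}(c\wedge\sigma b)\,1_{\{\sigma<\hc\}}.
\end{align*}
By Lemma~\ref{lem:G} and $a\le c$, these functions are nonincreasing with values in $[0,1]$, and
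\begin{equation}\label{eq:order}
e_2\le e_1,\qquad e_4\le e_1\wedge e_3,\qquad e_3=0\text{ on }[\hc,\infty).
\end{equation}

Consider the lines of \eqref{eq:group} in turn. In the first line, all derivatives are at most $1$. In the second, the derivatives along the paths to $c$ and to $b$ are at most $e_1$, because these paths lie above $a\wedge\sigma b$. In the third, the derivative along the path to $b$ is at most $e_2$. In the fourth, use $G_Q(b)\ge G_Q(c\wedge b)$ in the two terms evaluated at $b$. By \eqref{eq:path}, we obtain $\Sigma\le\sum_\ell b(\ell)\Gamma_\ell+o(1)$, where
\begin{align}
\Gamma_\ell={}&\alpha_0\ha+\alpha_1(\ha-s)^++\beta_0
+\gamma_0\int_0^{\hc}e_1+\beta_1\int_0^1e_1-\alpha_0\int_0^{\ha}e_1-\alpha_1\int_{s\wedge\ha}^{\ha}e_1\nonumber\\
&+\beta_2\int_0^1e_2-\gamma_0\int_0^{\hc}e_2
+\alpha_1\int_0^s(e_3-e_4)-\beta_0\int_0^1e_3-\beta_1\int_0^1e_4+\gamma_1\int_0^{\hc}e_4 .\label{eq:Gamma}
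\end{align}

\begin{lemma}\label{lem:elem}
Let the multipliers satisfy \eqref{eq:cond}, let $s$ be as above, and let $0\le\ha\le\hc$. For all nonincreasing $e_1,\dots,e_4:[0,\infty)\to[0,1]$ satisfying \eqref{eq:order}, the expression \eqref{eq:Gamma} is at most $\theta(\ha,1,\hc)$.
\end{lemma}

Since $\theta$ is homogeneous, letting $n\to\infty$ gives \eqref{eq:goal}.

\subsection{Achievability}
Sort the coded messages into five types. Types $ab$ and $a$ consist of the sets $S$ that meet $\cA$, and that do or do not meet $\cB$. Among the other sets, types $cb$ and $c$ consist of those that meet $\cC$, and that do or do not meet $\cB$. Type $b$ consists of the subsets of $\cB$. Let $R_{ab},R_a,R_{cb},R_c,R_b$ be the total rates of the types.

Take a solution of \eqref{eq:three}. Lower $\tau_a,\tau_c,\tau_b$, if necessary, so that they are at most $R_a,R_c,R_b$ respectively. This preserves \eqref{eq:three}, because the only constraint that tightens has left side zero afterwards. Then lower $\tau_{cb}$, if necessary, to $R_{cb}+\tau_b+\tau_c$. At that value, \eqref{eq:3c} and \eqref{eq:3f} follow from \eqref{eq:3d} and \eqref{eq:3g}.

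Move data of rate $\tau_c$ from type $c$, and of rate $\tau_b$ from type $b$, to type $cb$. Then move data of rate $\tau_{cb}$ from type $cb$, and of rate $\tau_a$ from type $a$, to type $ab$. Call the resulting messages $M_{ab},M_a,M_{cb},M_c,M_b$, and their rates $R'_{ab},\dots,R'_b$. The left sides of \eqref{eq:three} are now, in order,
\[
R'_{ab}+R'_a,\quad R'_a,\quad R'_{cb}+R'_c,\quad R'_c,\quad R'_{ab}+R'_{cb}+R'_b,\quad R'_{cb}+R'_b,\quad R'_b .
\]
Scale all rates by a factor slightly below one, so that every constraint with a positive left side is strict.

Allocate slots according to $y_{ab},y_a,y_{cb},y_c,y_b$. Fill these five groups with independent uniformly random functions of
\[
M_{ab},\qquad(M_{ab},M_a),\qquad(M_{ab},M_{cb}),\qquad(M_{cb},M_c),\qquad(M_{ab},M_{cb},M_b),
\]
respectively. A wrong candidate agrees with each received bit that depends on a wrong message with probability $1/2$, independently across such bits. We apply the union bound, grouping candidates by their first wrong message.
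\begin{itemize}
\item Users in $\cA$ decode $(M_{ab},M_a)$ from groups $ab$ and $a$, by \eqref{eq:3a} and \eqref{eq:3b}.
\item Users in $\cC$ do the same, since $c\ge a$. They then decode $(M_{cb},M_c)$ from groups $cb$ and $c$, by \eqref{eq:3c} and \eqref{eq:3d}.
\item Users in $\cB$ decode $(M_{ab},M_{cb},M_b)$ from groups $ab$, $cb$, and $b$, by \eqref{eq:3e}--\eqref{eq:3g}.
\end{itemize}
Each user thus obtains every $W_S$ addressed to it.\hfill$\square$

\section{Proof of Theorem~\ref{thm:ub} and Proposition~\ref{prop:log}}
\subsection{The Upper Bound}
For a reliable sequence of codes of rate $f$, define
\[
u_Q=\ones-\int_0^1\nabla G_Q(\sigma F_Q)\,d\sigma .
\]
By Lemma~\ref{lem:G}, $u_Q\in[0,1]^B$ and $u_Q$ is nondecreasing in $Q$. Let $k\in Q$ and $P=Q\setminus\{k\}$. Integrating along the segment from $0$ to $F_Q$, and using $F_Q\ge F_P$, gives
\[
G_Q(F_Q)=\ip{F_Q}{\ones-u_Q},\qquad G_P(F_Q)\le\ip{F_Q}{\ones-u_P}.
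\]
Lemma~\ref{lem:dec} with $x=F_Q$ now yields \eqref{eq:ub} up to $o(1)$. Passing to a subsequence on which all $u_Q$ converge shows that $f\le\fn$.

Next let $(f,u)$ satisfy \eqref{eq:ub}. Fix $\omega\ge0$, and relabel the users so that $\omega_1\ge\dots\ge\omega_K$. The increments $u_{[k]}-u_{[k-1]}$ are nonnegative and sum to at most $\ones$. Hence
\[
f\sum_k\omega_k(1-\mu_{[k]})\le\sum_\ell\max_k\omega_k\max_{j\le k}F_j(\ell)=\sum_\ell\max_j\omega_jF_j(\ell).
\]
This proves $\fn\le\fs$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:log}}
Here $S$ ranges over the sets of size $t+1$. By LP duality in \eqref{eq:LP}, there are $x_{k,S}\ge0$, $k\in S$, with total sum $1$, such that
\[
\phi_\ell:=\max_S\sum_{k\in S}x_{k,S}F_k(\ell)\qquad\text{satisfies}\qquad\sum_\ell\phi_\ell=\fl\Big/\binom Kt .
\]
The sequence $\phi_\ell$ is nonincreasing. Let $\omega_k$ be the minimum of $\phi_{2^i}/F_k(2^i)$ over the $i\ge0$ with $2^i\le B$ and $F_k(2^i)>0$. For $2^i\le\ell<2^{i+1}$ we have $\omega_kF_k(\ell)\le\phi_{2^i}$. So the numerator of \eqref{eq:old} is at most $\sum_i2^i\phi_{2^i}\le2\sum_\ell\phi_\ell$.

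Fix $S$, and group its users by an index $i$ attaining the minimum. If $\phi_{2^i}>0$, the group satisfies $\sum x_{k,S}/\omega_k\le1$. If $\phi_{2^i}=0$, its $x_{k,S}$ vanish. Therefore $\sum_{k\in S}x_{k,S}\le(1+\log_2B)\max_{k\in S}\omega_k$. Summing over $S$,
\[
\frac1{1+\log_2B}\le\sum_S\max_{k\in S}\omega_k=\sum_k\omega_{\pi(k)}\binom{K-k}t=\binom Kt\sum_k\omega_{\pi(k)}(1-\mu_{\pi([k])}).
\]
Substituting both estimates in \eqref{eq:old} proves the claim.\hfill$\square$

\section{Proof of Theorem~\ref{thm:tier} and Corollary~\ref{cor}}
Since $\fl\le\fo\le\fn$, it suffices to turn a solution $(f,u)$ of \eqref{eq:ub} into a solution of \eqref{eq:LP}. Adding users one at a time and using \eqref{eq:chain}, we have for disjoint $A$ and $P$
\begin{equation}\label{eq:tier}
R(A|P)\le\ip{F_{PA}}{u_{PA}-u_P}.
\end{equation}

For a tier $T$, let $P$ be the union of the earlier tiers, and give $T$ the budget $z=u_{PT}-u_P$. The budgets sum to at most $\ones$. We use $z$ for the messages $W_S$ with $S\cap P=\emptyset$ and $S\cap T\ne\emptyset$. Only the users in $S\cap T$ need to be checked, because the other members of $S$ have larger laws.

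Suppose first that $T$ is the last tier and $|T|\le t+1$. The only possible message of positive rate is $W_T$. For every $k\in T$, \eqref{eq:tier} gives $r_T=R(\{k\}|P)\le\ip{F_k}z$. So we may take $y_T=z$.

Otherwise $T=A\cup A'$, where the users of $A$ have law $a$ and those of $A'$ have law $b$. (If $T$ has one law, take $A'=\emptyset$ and $b=a$.) Let $R_0,R_1,R_2$ be the total rates of the messages under consideration that meet both sets, only $A$, and only $A'$. With $z'=u_{PA}-u_P$, \eqref{eq:tier} gives
\[
R_0+R_1\le\ip a{z'},\qquad R_2\le\ip{a\vee b}{z-z'} .
\]
This implies the first inequality below. Exchanging $A$ and $A'$ gives the second:
\begin{equation}\label{eq:two}
\begin{aligned}
w(R_0+R_1)+w'R_2&\le\ip{wa\vee w'b}z&&\text{for }w\ge w'\ge0,\\
wR_1+w'(R_0+R_2)&\le\ip{wa\vee w'b}z&&\text{for }w'\ge w\ge0 .
\end{aligned}
\end{equation}
The next lemma uses the sorting of levels from the two-user scheme of \cite{RMM}.

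\begin{lemma}\label{lem:two}
If \eqref{eq:two} holds, there are $y_0,y_1,y_2\ge0$ with sum at most $z$ such that $\ip a{y_1}\ge R_1$, $\ip b{y_2}\ge R_2$, and $\ip a{y_0}\wedge\ip b{y_0}\ge R_0$.
\end{lemma}

Dividing each $y_i$ among its messages in proportion to their rates proves Theorem~\ref{thm:tier}.

For the corollary, note that every placement has $\mu_Q\le\min(1,|Q|\mu)$. The central placement attains this for all $Q$ when $\mu\le1/K$ or $\mu\ge1-1/K$. So any placement satisfies Lemma~\ref{lem:dec} with the central values of $\mu_Q$. Both converses use the placement only through that lemma.\hfill$\square$

\section{Proof of Theorem~\ref{thm:gap}}
We describe channels by blocks of levels. Let $1/\eta$ be an integer, and let $h_k(j)\in[\eta,1]$ be given \emph{gains}, for $k\in[K]$ and $j\in[m]$. Let block $j$ consist of $\eta^{1-j}$ consecutive levels, on which $F_k(\ell)=\eta^{j-1}h_k(j)$. Each $F_k$ is nonincreasing, so this is a $K$-DTVBC. Moreover,
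\[
\ip{F_Q}y=\sum_j\max_{k\in Q}h_k(j)\,\bar y(j),
\]
where $\bar y(j)$ is the average of $y$ over block $j$. We can therefore evaluate all bounds with blocks in place of levels. Gains not specified below equal $\eta$.

\subsection{Proof of Part (a)}
For an integer $D\ge2$, set
\[
L=D^2,\qquad s=DL^D,\qquad m=18D^2s,\qquad\eta=\frac1{mL^D},\qquad\mu=L^{-D}.
\]

\begin{lemma}\label{lem:graph}
There are $D$ perfect matchings on $[m]$ such that, in their union as a multigraph, any $s$ or fewer edges can be assigned to their endpoints with at most two edges per vertex.
\end{lemma}

The vertices are the blocks. To each edge $e$ of matching $d$ attach $L^{d-1}$ users, with gain $L^{d-D}$ on both endpoints of $e$. Then $K=\frac m2\sum_dL^{d-1}$. So $K\mu$ is an integer, $\log K=\Theta(D\log D)$, and $D=\Theta(\log K/\log\log K)$.

\emph{Achievability.} Give each edge a fraction $1/D$ of both its blocks, and share this equally among its users. Even without the caches, this shows
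\begin{equation}\label{eq:uni}
L^{D-1}\fo\ge2/D .
\end{equation}

\emph{The new bound.} Define sets of users recursively. For $e$ in the first matching, let $P_e=\emptyset$. For $e$ in matching $d>1$, let $P_e=Q_{e'}\cup Q_{e''}$, where $e'$ and $e''$ are the edges of matching $d-1$ at the endpoints of $e$. In both cases, $Q_e$ consists of $P_e$ and the users of $e$.

The set $Q_e$ involves at most $2^i$ edges of matching $d-i$. Hence $|Q_e|\le2L^{D-1}$ and $\mu_{Q_e}\le2/L$. On the endpoints of $e$, the largest gain in $Q_e$ is $L^{d-D}$. On all other blocks, the largest gains in $Q_e$ sum to at most
\[
m\eta+\sum_{i\ge1}2^{i+1}L^{d-i-D}\le L^{d-D}\Big(\frac1L+\frac4{L-2}\Big).
\]
Let $(f,u)$ satisfy \eqref{eq:ub}. Add the users of $e$ to $P_e$ one at a time, sum the constraints, and divide by $L^{d-D}$. This gives
\[
L^{D-1}f\Big(1-\frac2L\Big)\le\sum_{j\in e}\big(\bar u_{Q_e}(j)-\bar u_{P_e}(j)\big)+\frac1L+\frac4{L-2}.
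\]
Let $e_1,\dots,e_D$ be the edges at a vertex $j$, in the order of the matchings. Then $Q_{e_d}\subseteq P_{e_{d+1}}$, so their $D$ increments at $j$ sum to at most $1$. Averaging over all $Dm/2$ edges yields
\[
L^{D-1}\fn\Big(1-\frac2L\Big)\le\frac2D+\frac1L+\frac4{L-2}=\frac2D\big(1+O(1/D)\big).
\]
With \eqref{eq:uni}, this gives $\fo=(1-o(1))\fn$.

\emph{The earlier bound.} Let $f=L^{1-D}/3$, and fix any order $\pi$. The first $s$ users belong to at most $s$ edges. Assign these edges to endpoints by Lemma~\ref{lem:graph}, and give each one third of its assigned block. All users of these edges then get rate $f$, and at most two thirds of any block is used.

Share the last third of each block equally among its $D$ edges. This gives every user rate at least $f/D$. That suffices for positions $k>s$, since
\[
1-\mu_{\pi([k])}=\binom{K-t}k\Big/\binom Kk\le(1-\mu)^k\le\exp(-D)\le1/D .
\]
By the observation at the end of Section~\ref{sec:problem}, $\fs\ge L^{1-D}/3$. Thus $\fs/\fn\ge(1-o(1))D/6$.\hfill$\square$

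\subsection{Proof of Part (b)}\label{sec:gapb}
For a large integer $q$, let $s=\lfloor\epsilon q^2/2\rfloor$ and $v=8s$. The users are the $K=\binom v2$ edges of the complete graph on $[v]$, and $K\mu=t=s-1$. We measure rates by the total rate of the coded messages, $R=f(K-t)/(t+1)$. There are two kinds of blocks.
\begin{itemize}
\item For each $q$-subset $V\subseteq[v]$, one block has gain $g=1/\binom vq$ for the edges that meet $V$.
\item For each $(q+2)$-subset $V'\subseteq[v]$, one block has gain $gs/K$ for the edges contained in $V'$.
\end{itemize}
Choose $\eta$ smaller than these two gains and than $1/(mK)$, where $m$ is the number of blocks. Taking the largest gain of each block, the first kind sums to $1$, and the second sums to
\[
\kappa=\frac sK\cdot\frac{(v-q)(v-q-1)}{(q+1)(q+2)}\le\frac{2s}{q^2}\le\epsilon .
\]
Since $\sum_k(1-\mu_{[k]})=(K-t)/(t+1)$, equal weights in \eqref{eq:old} show that $\fs$ corresponds to $R\le1+\epsilon$.

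\emph{The scheme.} Let $R<1$. Split each $W_S$ into equal pieces $W_{S,V}$, indexed by the $q$-subsets $V$. Block $V$ carries $(W_{S,V})_S$, which has rate $gR$. Every edge that meets $V$ decodes all of it.

User $e$ still lacks $N_{e,V}=(W_{S,V})_{S\ni e}$ for each $V$ disjoint from $e$. This has rate $gRs/K$. Block $V'$ carries
\[
\bigoplus_{e\subseteq V'}N_{e,V'\setminus e},
\]
and every edge contained in $V'$ decodes it. If $e$ and $e'$ are distinct edges in $V'$, then $e$ meets $V'\setminus e'$, so user $e$ already knows $N_{e',V'\setminus e'}$. Hence user $e$ recovers $N_{e,V}$ from block $V\cup e$. Every $R<1$ is therefore achievable, and $\fo\ge\fs/(1+\epsilon)$.

\emph{The LP scheme.} A set $S$ of $s$ users is a graph. Let $I(S)$ be the set of its edges that touch no other edge of $S$. Two random distinct edges touch with probability $4/(v+1)$. So, for uniform $S$,
\[
\mathbb E|I(S)|\ge s\Big(1-\frac{4(s-1)}{v+1}\Big)\ge\frac s2 .
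\]
Since $I(S)$ is a matching, each block has gain above $\eta$ for at most $q$ of its members. Sum the constraints of \eqref{eq:LP} over all $S$ and all $k\in I(S)$. This gives
\[
\frac{Rs}2\le\sum_j\max_S\sum_{k\in I(S)}h_k(j)\le q(1+\kappa)+mK\eta\le2q+1 .
\]
So $\fl$ corresponds to $R=O(1/(\epsilon q))$. Since $K\le8q^4$, the claim follows.\hfill$\square$

\section{Proof of Proposition~\ref{prop:ex}}\label{sec:example}
Let $r=f/3$. Each user receives $1.5$ bits per channel use on average.

\subsection{Converse}
Write $g(x,y)=G_{\{2\}}\big((x,y,y)\big)$, and omit the $o(1)$ terms. Lemmas~\ref{lem:G} and~\ref{lem:dec} give
\[
2r\le1.5-g(0.7,0.4),\qquad g(0.9,0.3)\ge r,\qquad g(0.5,0.5)\ge r .
\]
By monotonicity, $g(0.9,0.4)\ge r$ as well. We apply concavity along three nonnegative directions:
\begin{align*}
g(0.5,\tfrac16)&\ge\tfrac59\,g(0.9,0.3)\ge\tfrac59r,\\
g(0.5,0.4)&\ge0.3\,g(0.5,\tfrac16)+0.7\,g(0.5,0.5)\ge\tfrac{13}{15}r,\\
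g(0.7,0.4)&\ge\tfrac12\,g(0.5,0.4)+\tfrac12\,g(0.9,0.4)\ge\tfrac{14}{15}r .
\end{align*}
Thus $\frac{44}{15}r\le1.5$, which is $f\le135/88$.

\subsection{Achievability}
Let $\rho=75/179$ and $r=1.2\rho=90/179$. All message rates below are to be scaled by a factor slightly below one. We place three random codes on disjoint sets of slots.
\begin{itemize}
\item Encode $W_{\{1,3\}}$ into $1.9\rho n$ bits. Send $\rho n$ of them twice, once on level 1 and once on level 2 at a different time. Send the other $0.9\rho n$ bits on level 3. Users $1,2,3$ receive a repeated bit with probabilities $0.93$, $0.82$, $0.75$. So they receive distinct code bits at rates $1.2\rho$, $1.18\rho$, $1.2\rho$.
\item Encode a part of $W_{\{1,2\}}$, of rate $0.035$, on $0.05n$ further slots of level 1. The users receive these slots at rates $0.045$, $0.035$, $0.025$.
\item Encode a part of $W_{\{2,3\}}$, of rate $0.04$, on $0.1n$ further slots of level 3. The users receive these slots at rates $0.03$, $0.04$, $0.05$.
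\end{itemize}
The received counts concentrate, since each state affects at most three code bits. Put zeros in the unused slots. The remaining parts of $W_{\{1,2\}}$ and $W_{\{2,3\}}$ form a message $M_0$ of rate $R_0=2r-0.075$. Add to all $3n$ slots, modulo two, an independent uniformly random codeword for $M_0$.

On the slots received by user $k$, the three codes together take at most $2^{n(I_k+o(1))}$ values. Each code contributes at most its message rate, and at most its rate of distinct received bits. So we may take
\[
I_1=r+0.035+0.03,\qquad I_2=1.18\rho+0.035+0.04,\qquad I_3=r+0.025+0.04 .
\]
A wrong value of $M_0$ is consistent with the output with probability at most $2^{n(I_k-1.5+o(1))}$. Now
\[
R_0+I_2=3.58\rho=1.5,\qquad R_0+I_1=R_0+I_3=3r-0.01<1.5 .
\]
After the scaling, every user therefore decodes $M_0$. It subtracts that codeword and decodes the two codes addressed to it. Hence $\fo\ge3r=270/179$.\hfill$\square$

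\section{Conclusion}\label{sec:conc}
For the central placement, we found the maximum source rate of the $K$-DTVBC with three laws containing a comparable pair, and with tiers of at most two laws. For all channels and uncoded placements, we strengthened the upper bound of \cite{RMM}. We also showed that the earlier bound and the LP scheme can each be off by an unbounded factor.

We have not found the exact rate for all channels. Three pairwise incomparable users are the smallest open case, and Proposition~\ref{prop:ex} shows that the LP scheme does not settle it. The best placement for $1/K<\mu<1-1/K$, and the effect of coded placement, are also left open.

\appendices
\section*{Appendix: Proof of Lemmas}
If $x\le x'$, the states can be coupled so that $\Lambda_i\le\Lambda'_i$ for all $i$. Thus $Y_x$ can be generated from $Y_{x'}$ using independent randomness. We use this fact in the first two proofs.

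\begin{proof}[Proof of Lemma~\ref{lem:G}]
Put $x(0)=1$ and $x(B+1)=0$. Then
\[
nG_Q(x)=\sum_{j_1,\dots,j_n}\ \prod_{i=1}^n\big(x(j_i)-x(j_i+1)\big)\,H\big((X_i(1:j_i))_{i\in[n]}\mid U_Q\big),
\]
where each $j_i$ ranges over $\{0,\dots,B\}$. This is a polynomial that vanishes at $0$. Differentiating the $i$th factor in $x(\ell)$ gives the entropy with $j_i=\ell$ minus the entropy with $j_i=\ell-1$. Hence
\[
\partial_\ell G_Q(x)=\frac1n\sum_{i=1}^nH\big(X_i(\ell)\mid X_i(1:\ell-1),Y_x^{\sim i},U_Q\big),
\]
where $Y_x^{\sim i}$ is $Y_x$ without time $i$. Each term lies in $[0,1]$. It cannot increase when $Q$ grows or, by the coupling, when $x$ grows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Let $W=W_{d_k}$. The requests are distinct and the caches are uncoded. So the bits of $W$ not cached in $P\cup\{k\}$ are independent of $(Z_k,U_P)$, and
\[
nf(1-\mu_{P\cup\{k\}})-o(n)\le H(W|Z_k,U_P)=I(W;Y_z|Z_k,U_P)+H(W|Y_z,Z_k,U_P).
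\]
The first term on the right is at most $I(W,Z_k;Y_z|U_P)=nJ_{\{k\}|P}(z)$. The second is at most $H(W|Y_{z'},Z_k,U_{P'})$, since $z'\le z$ and $P'\subseteq P$.

Now generate $Y_{z'}$ from $Y_x$. Since $x\ge F_k$, Fano's inequality gives $H(W|Y_x,Z_k)=o(n)$. Therefore
\begin{align*}
H(W|Y_{z'},Z_k,U_{P'})&\le I(W,Z_k;Y_x|Y_{z'},U_{P'})+o(n)\\
&=I(W,Z_k;Y_x|U_{P'})-I(W,Z_k;Y_{z'}|U_{P'})+o(n)\\
&=nJ_{\{k\}|P'}(x)-nJ_{\{k\}|P'}(z')+o(n).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:elem}]
Call the expression $\Gamma$, and write $\theta=\theta(\ha,1,\hc)$. The expression is affine in $(e_1,\dots,e_4)$, and $e_i=\int_0^11_{\{e_i>\xi\}}d\xi$. So we may assume that $e_i$ is the indicator of $[0,\sigma_i)$, where $\sigma_i$ may be infinite and
\[
\sigma_2\le\sigma_1,\qquad\sigma_4\le\sigma_1,\qquad\sigma_4\le\sigma_3\le\hc .
\]
Substituting,
\begin{align*}
\Gamma={}&\alpha_0(\ha-\sigma_1)^++\alpha_1\big(\ha-(s\vee\sigma_1)\big)^++\gamma_0(\sigma_1\wedge\hc)+\beta_1(\sigma_1\wedge1)\\
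&+E+E'+\gamma_1\sigma_4-\beta_1(\sigma_4\wedge1),
\end{align*}
where
\[
E=\beta_2(\sigma_2\wedge1)-\gamma_0(\sigma_2\wedge\hc),\qquad
E'=\beta_0(1-\sigma_3)^++\alpha_1\big((\sigma_3\wedge s)-(\sigma_4\wedge s)\big).
\]
If $\sigma_2\le\hc$, then $E\le0$ because $\beta_2\le\gamma_0$. In all cases, $\gamma_0\hc+E\le\gamma_0\hc\vee\beta_2$.

If $\sigma_3\le1$, then $E'\le\beta_0(1-\sigma_4)$ because $\alpha_1\le\beta_0$. If $\sigma_3>1$, then $E'\le\alpha_1((s\wedge\hc)-\sigma_4)^+$. So the last three terms of $\Gamma$ sum to at most $\Phi(\sigma_4)$, where
\[
\Phi(\sigma)=\max\big\{\beta_0(1-\sigma)^+,\ \alpha_1((s\wedge\hc)-\sigma)^+\big\}+\gamma_1\sigma-\beta_1(\sigma\wedge1).
\]
The function $\Phi$ is convex, and $\Phi(0)\le\beta_0$.

\emph{Case 1: $\sigma_1>\ha$.} The first two terms of $\Gamma$ vanish, and $\Phi(\sigma_4)\le\Phi(0)\vee\Phi(\hc)$. Also,
\[
\beta_1+\Phi(\hc)=(\beta_0+\beta_1)(1-\hc)^++\gamma_1\hc\le(\beta_0+\beta_1)\vee\gamma_1\hc,
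\]
since $\gamma_1\le\beta_0+\beta_1$. Therefore
\[
\Gamma\le(\gamma_0\hc\vee\beta_2)+\big((\beta_0+\beta_1)\vee\gamma_1\hc\big).
\]
If $\gamma_1\hc\le\beta_0+\beta_1$, the right side is at most $\theta$. Otherwise $\hc>1$, so $\gamma_0\hc\ge\beta_2$, and the right side equals $(\gamma_0+\gamma_1)\hc\le\theta$.

\emph{Case 2: $\sigma_1\le\ha$.} Now $\sigma_2\le\hc$, so $E\le0$. Also $\Phi(\sigma_4)\le\Phi(0)\vee\Phi(\sigma_1)$. Put
\[
\theta_0=\alpha_0\ha+\alpha_1(\ha-s)^++\beta_0 .
\]
By the choice of $s$, we have $\theta_0\le\theta$. If $\Phi(\sigma_1)\le\beta_0$, then $\gamma_0+\beta_1\le\alpha_0$ gives $\Gamma\le\theta_0$.

Suppose instead that $\Phi(\sigma_1)>\beta_0$. For $\sigma\le1$ we have $\beta_0(1-\sigma)+(\gamma_1-\beta_1)\sigma\le\beta_0$, and for $\sigma>1$ the first entry of the maximum in $\Phi$ is zero. So the maximum in $\Phi(\sigma_1)$ is attained by its second entry. Let $\nu=(s\wedge\hc)\vee\ha$. Considering $\ha\le s$ and $\ha>s$ separately shows that
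\[
\big(\ha-(s\vee\sigma_1)\big)^++\big((s\wedge\hc)-\sigma_1\big)^+=\nu-\sigma_1 .
\]
Hence $\Gamma\le\Psi(\sigma_1)$, where
\[
\Psi(\sigma)=\alpha_0(\ha-\sigma)^++\alpha_1(\nu-\sigma)^++(\gamma_0+\gamma_1)\sigma .
\]
This function is convex on $[0,\hc]$. Its endpoint values satisfy $\Psi(0)\le\alpha_0\ha+\alpha_1(s\vee\ha)\le\theta_0$ and $\Psi(\hc)=(\gamma_0+\gamma_1)\hc\le\theta$. Thus $\Gamma\le\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
For $w'\ge w$, the left side of the first inequality in \eqref{eq:two} is at most that of the second. For $w\ge w'$, the reverse holds. So both inequalities hold for all $w,w'\ge0$. Their right side is the support function of the convex set
\[
\{(\ip ay,\ip b{z-y}):0\le y\le z\}.
\]
Hence each of the pairs $(R_0+R_1,R_2)$ and $(R_1,R_0+R_2)$ is dominated by a point of this set.

Discard the levels with $a(\ell)=b(\ell)=0$. Lay the others along a line as intervals of lengths $z(\ell)$, in nonincreasing order of $a(\ell)/(a(\ell)+b(\ell))$. Let $H_a(\xi)$ be the integral of $a$ to the left of $\xi$, and let $H_b(\xi)$ be the integral of $b$ to the right of $\xi$. Replacing any $y$ by the initial segment with the same $(a+b)$-mass cannot lower its $a$-mass or raise its $b$-mass. So there are $\xi_1$ and $\xi_2$ with
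\[
H_a(\xi_1)\ge R_1,\quad H_b(\xi_1)\ge R_0+R_2,\qquad H_a(\xi_2)\ge R_0+R_1,\quad H_b(\xi_2)\ge R_2 .
\]
Move $\xi_1$ left to the first point where $H_a=R_1$. Move $\xi_2$ right until $H_b(\xi_2)=R_2$. The four inequalities persist, and now $\xi_1\le\xi_2$. Let $y_1$, $y_0$, and $y_2$ be the left, middle, and right parts of the line. The middle part has $a$-mass and $b$-mass at least $R_0$, as required.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Choose the matchings independently and uniformly. Fix a set of $v\le s$ vertices. It contains at most $Dv^2/2$ potential edges, counting each matching separately. Since $m\ge8s$, any $2v$ specified potential edges are all present with probability at most $(2/m)^{2v}$. With $\mathrm e$ denoting Euler's number, the probability that some $v$ vertices span at least $2v$ edges is at most
\[
\Big(\frac{\mathrm em}v\Big)^v\Big(\frac{\mathrm eDv}4\Big)^{2v}\Big(\frac2m\Big)^{2v}=\Big(\frac{\mathrm e^3D^2v}{4m}\Big)^v\le3^{-v}.
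\]
These probabilities sum to less than $1$. So there is a choice in which any $i\le s$ edges cover at least $i/2$ vertices. Hall's theorem, applied with two copies of each vertex, gives the assignment.
\end{proof}

\end{document}
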